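\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Tight Bounds for Online Call Control in\\ Irregular Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online call control, each request must be given one of $\omega$ frequencies or be rejected on arrival, and the goal is to accept as many requests as possible. On a grid of hexagonal cells, sharing part of the spectrum is known to be better than fixed allocation. We ask how much of this advantage remains when the base stations are placed arbitrarily, so that the network is a planar graph, known in advance, with no bound on the degrees. We determine the optimal deterministic competitive ratio for every $\omega$. It equals $7/2$ when $7$ divides $\omega$ and tends to $7/2$ as $\omega$ grows. The optimal randomized ratio against an oblivious adversary is exactly $7/2$ for every $\omega$; the previous bounds for planar networks were $2.086$ and $4$. For triangle-free planar networks we prove a lower bound of $3$. Fixed allocation attains it, deterministically when $3$ divides $\omega$ and with randomization for every $\omega$. All the lower bounds hold for networks made of Voronoi cells.
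\end{abstract}

\textbf{Keywords:} Online algorithms, Call control problem, Planar networks, Voronoi diagrams, Triangle-free networks

\section{Introduction}

A base station serves the users who are closer to it than to any other station. If the stations form a perfect triangular lattice, the cells are regular hexagons, and most work on online call control uses this model. Real stations are not placed so regularly, and a large cell may border on many small ones.

One method works for any placement. In \textit{fixed allocation}~\cite{Mac79}, we color the cells properly and divide the frequencies among the colors. With $\chi$ colors the competitive ratio is $\chi$, up to rounding, which gives $3$ for hexagons. Chan et al.~\cite{CCH10} reduced this to $7/3$ by letting all cells share one seventh of the spectrum, and obtained $9/4$ when no three cells are mutually adjacent. Their arguments depend on the six-cell neighborhood of a hexagon. This raises the question studied here: \textit{does sharing beat fixed allocation because the cells are hexagons, or only because they lie in the plane?} The answer turns out to be different for their two kinds of networks.\\

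\noindent\textbf{Problem Statement:}

A network is a finite graph, whose vertices are called cells. The algorithm knows the network and the number $\omega$ of frequencies. Requests arrive at the cells one at a time, and each is immediately rejected or given a frequency. Two calls in the same cell or in neighboring cells must have different frequencies. An accepted call keeps its frequency forever. We want to maximize the number of accepted calls.

A \textit{planar network} is any planar graph. Given finitely many stations in the plane, call two of their Voronoi cells neighbors if they share a boundary of positive length. A \textit{Voronoi network} is any subset of these cells, just as a triangle-free cellular network in~\cite{CCH10} is a subset of the hexagons. Voronoi networks are planar. We prove upper bounds for all planar networks and lower bounds for Voronoi networks, so each result applies to both classes. The number of neighbors of a cell is not restricted.\\

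\noindent\textbf{Performance Measure:}

Let $A(\sigma)$ and $O(\sigma)$ be the numbers of calls that an online algorithm and an optimal offline solution accept from a sequence $\sigma$. For a given $\omega$, the algorithm is \textit{$c$-competitive} on a class of networks if
$$O(\sigma)\le c\cdot\E[A(\sigma)]+\beta$$
for all networks in the class and all $\sigma$. The constant $\beta$ may depend on $\omega$, but not on the network or on $\sigma$. For randomized algorithms the adversary is oblivious, i.e., $\sigma$ does not depend on the random choices. Our upper bounds have $\beta=0$. Our lower bounds allow any $\beta$, so they also hold for the asymptotic ratio of~\cite{CCH10}, taken over the class.\\

\noindent\textbf{Related Works:}

For hexagonal cells and large $\omega$, Ye et al.~\cite{YHZ10} gave a deterministic $2.5$-competitive algorithm and a lower bound of $2$. They also showed that $3/2$ is optimal for linear networks. Chan et al.~\cite{CCH10} obtained the ratios $7/3$ and $9/4$ mentioned above, and a lower bound of $5/3$ in the triangle-free case. For randomized algorithms, Caragiannis et al.~\cite{CKP08} proved an upper bound of $16/7$ and a lower bound of $2$.

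The closest earlier results concern randomized algorithms on planar networks. Pantziou et al.~\cite{PPS02} gave a $5$-competitive algorithm, and serving one random class of a four-coloring is $4$-competitive. Caragiannis et al.~\cite{CKP02} proved a lower bound of $2.086$. We know of no improvement on $4$ or on $2.086$, and of no study of triangle-free planar networks.

We borrow several ideas. The division of the spectrum into private and shared sets comes from~\cite{CCYZ07,YHZ10,CCH10}, and our cell-by-cell amortization follows the pattern of~\cite{CCH10}. Adversaries that request larger and larger independent sets are standard~\cite{CKP02,CCH10}. Our triangle-free construction expands a chain of pentagons of the kind used by Jones~\cite{Jon84} to obtain triangle-free planar graphs with small independent sets.\\

\noindent\textbf{Our Contributions:}

Write $\omega=7k+r$ with $0\le r\le 6$, and let
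$$g(\omega)=\begin{cases}2k & \text{if } r\le 2,\\ 2k+1/2 & \text{if } r=3,\\ 2k+1 & \text{if } r\ge 4.\end{cases}$$
In planar networks, the optimal deterministic ratio is exactly $\omega/g(\omega)=7/2+O(1/\omega)$ for $\omega\ge3$, and it is infinite for $\omega\le2$ (Theorems~\ref{thm:det} and~\ref{thm:detlb}). The optimal randomized ratio is exactly $7/2$ for every $\omega\ge1$ (Theorems~\ref{thm:rand} and~\ref{thm:randlb}). Thus planarity alone is enough for sharing to beat fixed allocation. The new ingredient is a cap on the shared frequencies of a cell, chosen so that Euler's formula pays for the interference.

In triangle-free planar networks, no algorithm, deterministic or randomized, has a ratio below $3$ (Theorem~\ref{thm:tf}). Fixed allocation attains $3$ when $3$ divides $\omega$, and its randomized form does so for every $\omega$. Here the advantage of sharing disappears together with the hexagons.

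\section{Call Control in Irregular Cellular Networks}

By the four color theorem~\cite{AH77}, the cells of a planar network can be colored with $1,2,3,4$ so that neighbors differ. The direct analog of the algorithm CACO of~\cite{CCH10} would use four equal private sets and one freely shared set. It gains nothing over fixed allocation: the center of a large star can take all the shared frequencies, after which each leaf accepts at most $\omega/4$ calls.

We therefore allow each cell at most one third of the shared set. Then two neighbors can never keep a cell from reaching its allowance. Three neighbors can, but in a planar graph only few cells have three neighbors in a given set.

The parameters are nonnegative integers $a_1,\dots,a_4,y$ with $a_1+\dots+a_4+3y\le\omega$. Take disjoint sets of frequencies $F_1,\dots,F_4,F_S$ with $|F_i|=a_i$ and $|F_S|=3y$. When $7$ divides $\omega$, the sizes will be in the proportion $1:1:1:1:3$.

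\begin{algorithm}[ht]
\caption{\textbf{CAP}: handling a request at a cell $v$ of color $i$}
\begin{algorithmic}[1]
\If{$v$ holds fewer than $a_i$ frequencies of $F_i$}
\State assign a frequency of $F_i$ that $v$ does not hold.
\ElsIf{$v$ holds fewer than $y$ frequencies of $F_S$, and some $f\in F_S$ is held neither by $v$ nor by a neighbor of $v$}
\State assign the smallest such $f$.
\Else
\State reject.
\EndIf
\end{algorithmic}
\end{algorithm}

In the analysis, a cell pays for the shared frequencies it holds, and is compensated when its neighbors hold too many. Fix a request sequence and an optimal solution. For a cell $v$, let $R_v$ be its number of requests, and let $A_v$ and $O_v$ be the numbers accepted by CAP and by the optimal solution. Let $s_v\le y$ be the number of frequencies of $F_S$ that $v$ holds at the end. Put
$$p_v=O_v/\omega,\qquad e_v=\Big(\sum_{u\sim v}s_u-2y\Big)^+,$$
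where $u\sim v$ means that $u$ is a neighbor of $v$ and $x^+=\max\{x,0\}$. When we discuss one cell, $a$ denotes the size of the private set of its color.

\begin{fact}\label{fact:basic}
If $R_v\le a$, then $A_v=R_v$ and $s_v=0$. If $R_v\ge a$, then $A_v=a+s_v$. If $v$ rejects a request, or if $R_v\ge a+y$, then $e_v\ge y-s_v$.
\end{fact}
\begin{proof}
The first two claims hold because no neighbor uses the private set of $v$. The third is trivial if $s_v=y$. If $s_v<y$, then under either hypothesis $v$ rejected a request while it was below the cap. At that moment every frequency of $F_S$ was held by $v$ or by a neighbor. Hence $s_v+\sum_{u\sim v}s_u\ge3y$.
\end{proof}

\begin{fact}\label{fact:euler}
For every independent set $I$ of a planar network, $\sum_{v\in I}e_v\le2\sum_{u\notin I}s_u$.
\end{fact}
\begin{proof}
For $t=1,\dots,y$, let $U_t=\{u\notin I: s_u\ge t\}$. Let $d_t(v)$ be the number of neighbors of $v$ in $U_t$, and let $W_t=\{v\in I:d_t(v)\ge3\}$. The edges between $W_t$ and $U_t$ form a bipartite planar graph, so by Euler's formula there are at most $2(|W_t|+|U_t|)$ of them. Therefore
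$$\sum_{v\in I}(d_t(v)-2)^+\le2|U_t|.$$
All neighbors of a cell $v\in I$ lie outside $I$, so $\sum_{u\sim v}s_u=\sum_t d_t(v)$ and $e_v\le\sum_t(d_t(v)-2)^+$. Now sum over $t$ and use $\sum_t|U_t|=\sum_{u\notin I}s_u$.
\end{proof}

For a number $\theta\ge0$, the same for all cells, define the amortized gain
$$B_v=A_v+\theta\big(p_ve_v-2(1-p_v)s_v\big).$$
By Fact~\ref{fact:basic},
\begin{equation}\label{eq:small}
B_v\ge R_v\qquad\text{whenever } R_v\le a.
\end{equation}

\begin{lem}\label{lem:sum}
$\sum_vB_v\le\sum_vA_v$.
\end{lem}
\begin{proof}
The optimal solution uses each of the $\omega$ frequencies on an independent set, and $v$ belongs to a fraction $p_v$ of these sets. Averaging Fact~\ref{fact:euler} over them gives $\sum_vp_ve_v\le2\sum_v(1-p_v)s_v$.
\end{proof}

\begin{lem}\label{lem:cell}
Let $\theta=1$ and $R_v\ge a$. Then $B_v\ge a-s_v$. If also $a+y\le\omega/2$ or $R_v\ge a+y$, then
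$$B_v\ge a-y+2yp_v.$$
\end{lem}
\begin{proof}
Since $A_v=a+s_v$, we have $B_v=a-(1-2p_v)s_v+p_ve_v\ge a-s_v$, and
$$B_v-(a-y+2yp_v)=(1-2p_v)(y-s_v)+p_ve_v.$$
We show that the right side is nonnegative.
\begin{itemize}
\item Suppose that $v$ rejects a request or $R_v\ge a+y$. Then $e_v\ge y-s_v$, so the right side is at least $(1-p_v)(y-s_v)\ge0$.
\item Otherwise $O_v\le R_v=A_v\le a+y\le\omega/2$. Then $p_v\le1/2$, and both terms are nonnegative.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thm:det}
For every $\omega\ge3$, CAP with suitable parameters is $\omega/g(\omega)$-competitive on planar networks.
\end{thm}
\begin{proof}
Write $g=g(\omega)$. Give all four private sets the same size $a$, where
$$(a,y)=\begin{cases}(k,k)&\text{if } r\le2,\\(k,k+1)&\text{if } r=3,\\(k+1,k)&\text{if } r\ge4.\end{cases}$$
In each case $4a+3y\le\omega$, and hence $a+y\le\omega/3$. By Lemma~\ref{lem:sum}, it suffices to find $\theta$ such that $B_v\ge gp_v$ in every cell. If $R_v\le a$, this holds for any $\theta$ by~\eqref{eq:small}, as $R_v\ge\omega p_v$. So let $R_v>a$.

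If $r\ne3$, take $\theta=1$. Here $a\ge y$ and $g=a+y$, so Lemma~\ref{lem:cell} gives $B_v\ge(a-y)p_v+2yp_v=gp_v$.

If $r=3$, let $m=a+y=2k+1$, so that $g=a+m/2\le m$. Take $\theta=m/(2y)$ and put
$$\varphi(s)=a+s-2\theta(1-p_v)s.$$
Then $B_v=\varphi(s_v)+\theta p_ve_v$. The function $\varphi$ is affine, with $\varphi(0)=a$ and $\varphi(y)=mp_v\ge gp_v$.
\begin{itemize}
\item Suppose that $v$ rejects a request. Then $B_v\ge\varphi(s_v)+\theta p_v(y-s_v)$. This bound is affine in $s_v$. It equals $a+mp_v/2\ge gp_v$ at $s_v=0$, and $\varphi(y)$ at $s_v=y$. Hence $B_v\ge gp_v$.
\item Suppose that $v$ rejects nothing. Then $1\le s_v\le y$ and $p_v\le m/\omega\le1/3$. If $k=0$, then $s_v=y$. If $k\ge1$, then $\varphi(0)=k\ge g/3\ge gp_v$. In both cases $B_v\ge\varphi(s_v)\ge gp_v$.\qedhere
\end{itemize}
\end{proof}

Randomization removes the loss caused by rounding, even when there is only one frequency.

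\begin{thm}\label{thm:rand}
For every $\omega\ge1$, there is a randomized $7/2$-competitive algorithm on planar networks.
\end{thm}
\begin{proof}
We use $\theta=1$ throughout.

\medskip\noindent\textit{Case 1: $\omega\ge3$.}
Choose $y=k+1$ with probability $r/7$, and $y=k$ otherwise. Every possible outcome has $3y\le\omega$. Split $\omega-3y$ into four integers that differ by at most one, assign them to $a_1,\dots,a_4$ in uniformly random order, and run CAP. For every cell, $\E[a]=\E[y]=\omega/7$, and
$$a+y\le\lceil(\omega+y)/4\rceil\le\lceil\omega/3\rceil\le\omega/2.$$
By Lemma~\ref{lem:sum}, it suffices to prove $\E[B_v]\ge2O_v/7$.
\begin{itemize}
\item If $R_v\le a$ in every outcome, this follows from~\eqref{eq:small}.
\item If $R_v\ge a$ in every outcome, Lemma~\ref{lem:cell} gives $\E[B_v]\ge2p_v\omega/7=2O_v/7$.
\item Otherwise $R_v$ lies strictly between two possible values of $a$. For $r\in\{0,3,4\}$ this cannot happen, since $a\in\{k,k+1\}$. For $r=1,2$ we have $a\in\{k-1,k,k+1\}$, and the smallest value has probability $1/14$. For $r=5,6$ we have $a\in\{k,k+1,k+2\}$, and the smallest value has probability $5/14$ and $3/14$, respectively. So $R_v\ge1$ is the middle value, and $a=R_v-1$ with probability at most $5/14$. In that event $s_v\le1$ and $B_v\ge a-s_v\ge R_v-2$. In all other outcomes $B_v\ge R_v$. Thus $\E[B_v]\ge R_v-5/7\ge2R_v/7\ge 2O_v/7$.
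\end{itemize}

\noindent\textit{Case 2: $\omega\le2$.}
Simulate CAP with $a_1=\dots=a_4=y=\omega$ on virtual frequencies $0,\dots,7\omega-1$, where each of the five sets is an interval. Each real request creates two virtual requests in its cell. At the start, choose $j\in\{0,\dots,6\}$ uniformly. Accept a real request if one of its virtual requests receives a frequency $f\equiv j\pmod7$, and give it the real frequency $\lfloor f/7\rfloor+1$. Distinct virtual frequencies with residue $j$ give distinct real ones, so there is no interference.

Two virtual frequencies received for the same real request have different residues. This is clear for $\omega=1$. For $\omega=2$, they both lie in one private set or both lie in $F_S$, which is an interval of length $6$. Hence the expected number of real calls is one seventh of the number of virtual calls.

Define $B_v$ from the virtual run, but with $p_v=O_v/\omega$ taken from the real optimum. Lemma~\ref{lem:sum} and the case $R_v\ge a+y$ of Lemma~\ref{lem:cell} remain valid, since their proofs use only that $p$ is an average of indicator vectors of independent sets. If $v$ has at least $\omega$ real requests, it has at least $a+y$ virtual ones, so $B_v\ge2\omega p_v=2O_v$. If it has fewer, then it has at most $2(\omega-1)\le a$ virtual ones, and $B_v\ge2O_v$ by~\eqref{eq:small}. So there are at least $2O(\sigma)$ virtual calls.
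\end{proof}

We now show that no algorithm does better. For $N\ge2$, the network $P_N$ is built as follows.
\begin{enumerate}
\item Take $N$ cells, called roots. They form the set $S_1$.
\item Give each root $u$ its own $N^2$ neighbors, called its children. They form $S_2$.
\item For each root $u$ and each child $v$ of $u$, add $N^3$ disjoint paths $z'zz''$, and join all three cells of each path to both $u$ and $v$. The middle cells $z$ form $S_3$, and the end cells $z',z''$ form $S_4$.
\end{enumerate}
The sets $S_1,\dots,S_4$ are independent, of sizes $N$, $N^3$, $N^6$ and $2N^6$.

To realize $P_N$ by stations, we use a standard criterion. Two Voronoi cells are neighbors if and only if some closed disk contains their two stations and no other station. We call such a disk a \textit{witness}.

\begin{fact}\label{fact:union}
A disjoint union of finitely many Voronoi networks is a Voronoi network.
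\end{fact}
\begin{proof}
For each network, take a large closed disk containing its stations and one witness for each edge. Translate the networks so that the large disks are disjoint. For any two stations of different networks, put an extra station on the segment between them, outside all the large disks. This pair now has no witness. The chosen witnesses remain valid, and adding stations creates no new witness for an old pair.
\end{proof}

\begin{lem}\label{lem:vor}
$P_N$ is a Voronoi network.
\end{lem}
\begin{proof}
By Fact~\ref{fact:union}, it suffices to treat one component. It consists of a root $u$ joined to all cells of a graph $Q$.

First we extend $Q$ to a triangulated polygon $M$ without interior vertices. For each child $v$, link its paths into one path by inserting a new vertex between consecutive ones, and join the new vertices to $v$. This gives a fan with center $v$. Then attach the fans one at a time. To attach a fan, connect one of its boundary edges to a boundary edge of the current polygon by a strip of two triangulated quadrilaterals, whose common side has two new endpoints. The graph $Q$ is a proper induced subgraph of the resulting $M$.

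Dillencourt~\cite{Dil90} proved that every triangulated polygon without interior vertices is the Delaunay graph, i.e., the neighbor graph of the Voronoi cells, of a point set in convex position (see also~\cite{ARS12}). Take such points for $M$; after a small perturbation the position is strictly convex. Put $u$ at infinity. On the extended plane, also allow as witnesses the closed half-planes and the closed exteriors of circles, both of which contain $u$. Every finite point is cut off from the others by a half-plane. So the pairs having a witness are exactly the edges of $M$ and the pairs containing $u$.

Apply an inversion centered at a vertex $o$ of $M$ outside $Q$. It maps witnesses to witnesses, sends $o$ to infinity, and sends $u$ to a finite point. The witnesses that avoid $o$ become exactly the ordinary disk witnesses of the finite points. Hence the Voronoi cells of $u$ and of the vertices of $Q$ induce the required component.
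\end{proof}

\begin{thm}\label{thm:detlb}
If a deterministic algorithm is $c$-competitive on Voronoi networks with $\omega$ frequencies, then $\omega/c\le g(\omega)$. In particular, no finite ratio is possible for $\omega\le2$.
\end{thm}
\begin{proof}
Suppose that $\gamma=\omega/c>g=g(\omega)$, and let $m=\lceil\gamma\rceil$. Then $m\ge2k+1$ if $r\le3$, and $m\ge2k+2$ if $r\ge4$. Substituting these bounds gives
\begin{equation}\label{eq:m}
\omega-5m/2\le g.
\end{equation}
Put $\delta=\max\{m-1,g\}<\gamma$. To \textit{fill} a cell is to send it $\omega$ requests. A filled cell is \textit{heavy} if the algorithm accepts at least $m$ of them. The adversary plays on $P_N$.

In the first step, it fills all roots. If none is heavy, it stops, with $A(\sigma)\le\delta N$ and $O(\sigma)\ge\omega N$.

In the second step, it picks a heavy root $u$ and fills its children. If none is heavy, it stops, with $A(\sigma)\le\delta N^2+\omega N$ and $O(\sigma)\ge\omega N^2$.

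In the third step, it picks a heavy child $v$ of $u$ and goes through the $N^3$ paths $z'zz''$ attached to $u$ and $v$. On each path it fills $z$.
\begin{itemize}
\item If $z$ is not heavy, the adversary marks $z$. The algorithm gains at most $\delta$ on this path.
\item If $z$ accepts $j\ge m$ calls, the adversary fills and marks $z'$ and $z''$. Each of them forms a clique with $u,v,z$, so it accepts at most $\omega-2m-j$ calls. By~\eqref{eq:m}, the gain on this path is at most $j+2(\omega-2m-j)\le2\omega-5m\le2\delta$.
\end{itemize}
The marked cells are filled and independent, and their number $n$ is at least $N^3$. Thus $A(\sigma)\le\delta n+\omega(N+N^2)$ and $O(\sigma)\ge\omega n$.

For large $N$, each of the three outcomes contradicts $A(\sigma)\ge\gamma\,O(\sigma)/\omega-\beta/c$.
\end{proof}

An oblivious adversary cannot look for heavy cells, but it can average over them. We state the argument in a form that will be used again in the next section.

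\begin{lem}\label{lem:stage}
Let $S_1,\dots,S_\ell$ be disjoint nonempty independent sets of a network. Send $\omega$ requests to each cell of $S_1$, then to each cell of $S_2$, and so on. Let $x_i\omega|S_i|$ be the expected number of calls that a $c$-competitive algorithm accepts in $S_i$, so that $0\le x_i\le1$.
\begin{enumerate}
\item[(a)] For every $i$, we have $\sum_{j\le i}|S_j|x_j\ge|S_i|/c-\beta/(c\omega)$.
\item[(b)] Let $H$ be a random set of cells that contains each cell of $S_i$ with probability $h_i/|S_i|$, and never contains more than $\alpha$ independent cells. Then $\sum_ih_ix_i\le\alpha$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), stop the sequence after $S_i$. The optimum is then at least $\omega|S_i|$. For (b), draw $H$ independently of the algorithm. Each frequency is used at most $\alpha$ times in $H$, while the expected number of calls in $H$ is $\omega\sum_ih_ix_i$.
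\end{proof}

\begin{thm}\label{thm:randlb}
For every $\omega\ge1$, every randomized algorithm has competitive ratio at least $7/2$ on Voronoi networks.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:stage} to $P_N$ and let $N\to\infty$. Part (a) gives
$$x_1,\ x_2,\ x_3\ge1/c-o(1),\qquad x_3+2x_4\ge2/c-o(1).$$
Let $H$ consist of a uniformly random cell of $S_4$ and its three neighbors. This is a clique with one uniformly distributed cell in each $S_i$. By part (b),
\[1\ge x_1+x_2+\frac{x_3}{2}+\frac{x_3+2x_4}{2}\ge\frac{7}{2c}-o(1).\qedhere\]
\end{proof}

\section{Call Control in Triangle-Free Irregular Cellular Networks}

By Gr\"otzsch's theorem~\cite{Gro59}, every triangle-free planar graph has a proper coloring with three colors. Fixed allocation then gives the following standard bounds.

\begin{fact}\label{fact:fixed}
Triangle-free planar networks have a deterministic $\omega/\lfloor\omega/3\rfloor$-competitive algorithm for $\omega\ge3$, and a randomized $3$-competitive algorithm for $\omega\ge1$.
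\end{fact}
\begin{proof}
Note that $O_v\le\min\{R_v,\omega\}$. If each color receives $\lfloor\omega/3\rfloor$ frequencies, then $v$ accepts $\min\{R_v,\lfloor\omega/3\rfloor\}\ge O_v\lfloor\omega/3\rfloor/\omega$ calls. If one uniformly random color receives all the frequencies, then $v$ accepts at least $O_v$ calls with probability $1/3$.
\end{proof}

In view of the last section, one might expect a cap on shared frequencies to improve on $3$. We show that nothing does. In this case the geometry puts no restriction on the adversary.

\begin{lem}\label{lem:tfvor}
Every triangle-free planar graph is a Voronoi network.
\end{lem}
\begin{proof}
We use a theorem of Dillencourt and Smith~\cite{DS96}. It concerns a plane graph whose outer face is bounded by a cycle and whose other faces are triangles. If the outer cycle has no chord and every $3$-cycle bounds a face, then the graph is the Delaunay graph of a point set.

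By Fact~\ref{fact:union}, we may assume that our graph $G$ is connected and has an edge. Embed it in the plane. For each face, with closed boundary walk $w_1,\dots,w_\ell$, draw a new cycle $q_1q_1'\cdots q_\ell q_\ell'$ inside the face, along the walk. Join $q_i$ to $w_i$, and join $q_i'$ to $w_i$ and $w_{i+1}$, with indices modulo $\ell$. In each bounded face, also add a hub joined to the whole new cycle. All bounded faces are now triangles, and $G$ is an induced subgraph.

The new cycles, one of which is the outer cycle, are chordless and have length at least $4$. Since $G$ has no triangle, every $3$-cycle is of one of three kinds: a hub with an edge of its cycle; $q_i$ and $w_i$ with a cycle neighbor of $q_i$; or $q_i'w_iw_{i+1}$. Each of these bounds a face, so the theorem applies.
\end{proof}

For $t\ge1$ and $N\ge2$, we build a network $T_{t,N}$ in generations. A \textit{pair} is an ordered pair of nonadjacent cells created together. Generation $0$ consists of $N$ disjoint pairs with no edges. For $i=1,\dots,t$, generation $i$ is made by doing the following for every pair $(u,v)$ of generation $i-1$.
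\begin{enumerate}
\item Add $N$ new cells $w$, called \textit{singles}, and join each of them to $u$.
\item For each such $w$, add $N$ new pairs $(u',v')$, and join both $u'$ and $v'$ to both $w$ and $v$.
\end{enumerate}
Generation $i\ge1$ has $N^{2i}$ singles and $N^{2i+1}$ pairs.

\begin{fact}\label{fact:T}
$T_{t,N}$ is triangle-free and planar.
\end{fact}
\begin{proof}
When a cell is created, it has at most one neighbor, or it has the two nonadjacent neighbors $w$ and $v$. So no triangle is ever formed.

For planarity, add the auxiliary edge $uv$ for each pair, and the auxiliary edge $wv$ for each single $w$ of that pair. The construction then starts with disjoint edges. Step 1 glues triangles $uvw$ along the edge $uv$. Step 2 glues copies of $K_4$ on $\{w,v,u',v'\}$ along the edge $wv$. Gluing two planar graphs along an edge preserves planarity.
\end{proof}

Take a pair $(u_t,v_t)$ of the last generation and trace it back. The pair $(u_i,v_i)$ was created for a single $w_i$, which was created for a pair $(u_{i-1},v_{i-1})$. We call the resulting set of $3t+2$ cells a \textit{branch}.

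\begin{lem}\label{lem:branch}
A branch contains at most $t+2$ independent cells.
\end{lem}
\begin{proof}
Split the branch into the $t+1$ groups $Q_0=\{u_0,v_0\}$ and $Q_i=\{w_i,u_i,v_i\}$, $1\le i\le t$. An independent set $I$ has at most two cells in a group, and if it has two in $Q_i$, they are $u_i$ and $v_i$. In that case, if $i<t$, then $I$ misses $Q_{i+1}$, because $w_{i+1}\sim u_i$, $u_{i+1}\sim v_i$ and $v_{i+1}\sim v_i$. So every group with two cells of $I$, except possibly $Q_t$, is followed by a group with none. Hence $|I|\le(t+1)+1$.
\end{proof}

\begin{thm}\label{thm:tf}
For every $\omega\ge1$, every deterministic or randomized algorithm has competitive ratio at least $3$ on triangle-free Voronoi networks.
\end{thm}
\begin{proof}
Consider a $c$-competitive algorithm and fix $t$. By Fact~\ref{fact:T} and Lemma~\ref{lem:tfvor}, $T_{t,N}$ is a triangle-free Voronoi network. Apply Lemma~\ref{lem:stage} to the following $2t+1$ independent sets, in this order: the cells of generation $0$, the singles of generation $1$, the cells in the pairs of generation $1$, the singles of generation $2$, and so on.

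Each set is at least $N/2$ times as large as the previous one. Hence part (a) gives $x_i\ge1/c-o(1)$ for every $i$ as $N\to\infty$.

Let $H$ be the branch of a uniformly random pair of generation $t$. Its pair and its single in each generation are uniformly distributed. So part (b) applies, with $h_i=2$ for the sets made of pairs and $h_i=1$ for the sets made of singles. By Lemma~\ref{lem:branch},
$$(3t+2)\big(1/c-o(1)\big)\le t+2.$$
Thus $c\ge(3t+2)/(t+2)$. Since $t$ is arbitrary, $c\ge3$.
\end{proof}

\section{Concluding Remarks}

When the stations are placed arbitrarily and the bandwidth is large, the best ratio for online call control is $7/2$, and a capped shared set attains it. In the triangle-free case the best ratio is $3$, and fixed allocation attains it. The lower bounds use only the numbers of accepted calls in the cells, so they remain valid if the algorithm may change the frequencies of calls it has accepted.

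Three questions remain. The lower bounds use cells with very many neighbors, and we do not know how quickly the optimal ratios approach $7/2$ and $3$ as the maximum degree grows. In the triangle-free case, the exact deterministic ratio is open when $3$ does not divide $\omega$. Finally, CAP needs the network in advance in order to color it, and we do not know whether $7/2$ can be reached when each cell is revealed only by its first request.

\end{document}
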